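# Optimal Quasar-Convex Acceleration with a Walking Token on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many hops a single random-walk token needs to minimize a smooth $\gamma$-quasar-convex network average whose node functions may be nonconvex. For an irreducible doubly stochastic walk on $m$ nodes, let $\mathcal H$ be the maximum, over node sets $A$, of $(|A|/m)^{1/4}$ times the mean hitting time of $A$. Let $\delta$ be the second-order similarity of the nodes and $R_0$ the initial distance. For every such walk and every $\varepsilon\le\delta R_0^2/(100\sqrt m)$, the minimax number of hops is
$$\widetilde\Theta\left(\frac{\mathcal H\sqrt\delta\,R_0}{\gamma\sqrt\varepsilon}\right),$$
and the hidden logarithms depend on neither $\varepsilon$ nor $\gamma$. The method forecasts the continuized flow at all dyadic time scales and collects the gradients along each forecast in one reweighted walk. It needs no gossip, function values, or bounded heterogeneity. The lower bound holds for randomized methods with unlimited memory. On tori of dimension at least three, the walk is as efficient as independent node sampling. We also determine the worst-case complexity on block-contractive changing graphs.

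## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}F(x):=\frac1m\sum_{i=1}^mf_i(x),$$
where only node $i$ can evaluate $f_i$. The nodes communicate through one message, the *token*, which performs a random walk. The average $F$ is smooth and quasar-convex, and no convexity of any kind is required of the $f_i$.

Kuruzov et al. (2026) use such a token to drive continuized acceleration. Each event costs a walk of order $t_{\rm rel}\log m$ hops, where $t_{\rm rel}$ is the relaxation time, and an importance weight makes the gradient at the endpoint unbiased. Node heterogeneity remains in their bound as a variance term that grows with the horizon. They reduce it by gossip in a ball around the endpoint, and they leave variance reduction for the token untreated. This raises two questions. Can the token alone attain the accelerated rate without touring the network at every event? If so, which property of the network sets the price?

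We answer both questions for every irreducible doubly stochastic walk. The price is
$$\mathcal H:=\max_{\emptyset\ne A\subseteq\{1,\dots,m\}}\left(\frac{|A|}m\right)^{1/4}h(A),\tag{1}$$
where $h(A)$ is the expected time to hit $A$ from a uniform start. On a three-dimensional torus $\mathcal H$ has order $m^{3/4}$, as it does under independent sampling. There the worst hitting time has order $m$ and the mixing time has order $m^{2/3}$.

The main obstacle is that control variates interact badly with momentum. The error of a control variate is proportional to the distance from its reference point, and momentum carries the iterate away from any fixed reference. For convex averages one avoids this with a proximal outer loop. Under quasar-convexity the proximal subproblems need not be convex.

We let the reference point move. The continuized flow has a closed form and its clock can be drawn in advance. The token can therefore forecast the queries of the next $n$ rounds and collect gradients along the whole forecast in one walk. We show that the forecast error grows like $n^{3/2}$, and that reusing one walk for $n$ rounds amplifies its error by $n^{1/2}$. Relative variance $n^{-4}$ is thus sufficient. A reweighted walk attains this variance in $\mathcal O(\mathcal Hn)$ hops, so every dyadic scale costs $\mathcal O(\mathcal H)$ hops per round.

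**Table 1.** Leading terms of single-token hop counts, without logarithms.

| Method | Geometry of $F$ | Hops |
|---|---|---|
| Kuruzov et al. (2026), without gossip | Quasar-convex | $t_{\rm rel}\sqrt LR_0/(\gamma\sqrt\varepsilon)$, with an added heterogeneity error |
| Wang and Wibisono (2023), one tour per event | Quasar-convex | $t_{\rm hit}\sqrt LR_0/(\gamma\sqrt\varepsilon)$ |
| Lin et al. (2023), one sample per mixing time | $\mu$-strongly convex | $t_{\rm mix}m^{3/4}\sqrt{\delta/\mu}$ |
| **This paper**, upper and lower bound | Quasar-convex | $\mathcal H\sqrt\delta R_0/(\gamma\sqrt\varepsilon)$ |

Our cost is the number of hops, that is, of sequential communication rounds. The token holds $\mathcal O(m^{1/4}L/\delta)$ vectors, independently of the accuracy. We do not claim optimality in transmitted data or gradient evaluations.

**Main contributions.**

1. Theorem 4.3 proves an accelerated bound for a continuized process with forecast control variates. Its proof uses the network only through an unbiased oracle for gradient differences.
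2. Lemma 4.2 implements this oracle on any irreducible doubly stochastic walk, including nonreversible and periodic ones. Corollary 4.4 gives the hop count, and a geometric rate under quadratic growth.
3. Theorem 4.6 proves the matching lower bound on each individual walk, including the dependence on $\gamma$.
4. Corollary 4.8 gives matching worst-case bounds on changing graphs.

### 1.1 Related work

**Acceleration beyond convexity.** Hinder et al. (2020) obtained the centralized rate $\gamma^{-1}\varepsilon^{-1/2}$ up to a logarithm, together with a deterministic lower bound. Wang and Wibisono (2023) removed the line search by using the continuized framework of Even et al. (2021). Fu et al. (2023) study stochastic and variance-reduced methods for this class. We take the importance-weighted endpoint, and the use of a pre-drawn clock, from Kuruzov et al. (2026).

**Acceleration in networks.** Token methods and methods with Markovian noise are usually analyzed through the mixing time (Hendrikx, 2023; Beznosikov et al., 2023). Even (2023) proved bounds in terms of the worst hitting time. His lower bound concerns span methods and constrains only the smoothness of the average, so it does not conflict with our upper bound. Hitting times of large sets are related to mixing by Oliveira (2012) and Peres and Sousi (2015). Reweighting samples by a smoothed empirical density appears in Delyon and Portier (2016), for smooth integrands in Euclidean space.

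**Node sampling.** Under independent sampling, the factor $m^{3/4}$ is known for convex sums of nonconvex functions (Allen-Zhu, 2018; Zhou and Gu, 2019). It is also known for strongly convex averages under similarity (Lin et al., 2023). Our method borrows nested control variates from Zhou et al. (2020), anchoring to block averages from Alacaoglu and Malitsky (2022), and corrected local gradients from Shamir et al. (2014). The lower bound adapts the chain of Hinder et al. (2020). It also uses the odd–even splitting of Arjevani and Shamir (2015) and the random embedding of Woodworth and Srebro (2016).

**Organization.** Section 2 fixes the model, Section 3 defines the algorithms, and Section 4 proves the bounds. Two technical lemmas are proved in the appendices.

## 2 Problem statement and notation

Throughout, $m\ge2$, and $c,C$ denote positive universal constants. The initial point is the origin, and $\Delta(x):=F(x)-F(x^\star)$.

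### 2.1 Network average and local functions

**Assumption 2.1 (Geometry and similarity).** The $f_i$ are differentiable, $\gamma\in(0,1]$, and $0<\delta\le L$.

(i) $F$ has an $L$-Lipschitz gradient and a global minimizer $x^\star$ with $\|x^\star\|\le R_0$, and
$$\gamma\Delta(x)\le\langle\nabla F(x),x-x^\star\rangle\qquad\text{for all }x.\tag{2}$$

(ii) $\nabla f_i-\nabla F$ is $\delta_i$-Lipschitz, where the $\delta_i$ are known and $m^{-1}\sum_i\delta_i^2\le\delta^2$.

Item (ii) places no bound on $\|\nabla f_i-\nabla F\|$. If every $f_i$ is $L_{\rm loc}$-smooth, one may take $\delta=L=2L_{\rm loc}$. We call node $i$ *regular* if $\delta_i^2\le2\delta^2$. At least half of the nodes are regular.

### 2.2 The walk and its hitting times

The token follows a Markov chain $i_0,i_1,\dots$ with an irreducible doubly stochastic matrix $P$. Put $J=m^{-1}\mathbf1\mathbf1^\top$ and
$$\pi(A)=\frac{|A|}m,\quad \tau_A=\min\{s\ge0:i_s\in A\},\quad h(A)=\mathbb E_\pi\tau_A,\quad t_{\rm hit}=\max_{i,j}\mathbb E_i\tau_{\{j\}}.$$
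A *tour* is a walk that continues until every node has been visited. By Matthews' bound, its expected length from any start is at most $t_{\rm hit}(1+\ln m)$ (Levin and Peres, 2017, Theorem 11.2).

On $\mathbb R^m$ we use the inner product $\langle f,g\rangle_\pi=m^{-1}\sum_if(i)g(i)$, its norm $\|\cdot\|_\pi$, the entrywise product $\odot$, and the standard basis $\mathbf e_i$. A *density* is a nonnegative vector with mean one.

### 2.3 Token methods and cost metric

A *token method* is a randomized procedure that knows $P$, $\varepsilon$, and the constants in Assumption 2.1. At node $i$ it adaptively requests pairs $(f_i(x),\nabla f_i(x))$. It then either makes one hop or stops and returns a point. It may remember the entire path and all answers.

The only restriction is that some finite number $B$ bounds both the number of requests per visit and the norms of all requested and returned points. This number may depend arbitrarily on the known parameters, but not on $d$.

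Let $\mathsf{Hops}(P,L,\delta,\gamma,R_0,\varepsilon)$ be the infimum of the numbers $n_0$ for which some token method has the following property. In every dimension, on every admissible instance, and from every initial node, it makes at most $n_0$ hops in expectation and returns $\hat x$ with $\mathbb P(\Delta(\hat x)\le\varepsilon)\ge3/4$.

## 3 Algorithm design

The method has two layers. Algorithm 1 estimates a list of gradient differences in one walk. Algorithm 2 chooses the lists and runs the accelerated process.

### 3.1 Distributed gradient estimation

Put $K=250\mathcal H$. For integers $s\ge1$ and reals $\kappa\ge2$, define
$$\mathsf A_s=\frac1s\sum_{r=0}^{s-1}P^r,\qquad \mathsf S_\kappa=\prod_{k\ge0}\mathsf A_{\lceil3K(2^k\kappa)^{-3/4}\rceil},\qquad \mathsf B=\mathsf A_{\lceil12K\rceil}\mathsf S_2.\tag{3}$$
All but finitely many factors of $\mathsf S_\kappa$ equal $\mathsf A_1=I$. Each matrix in (3) is a polynomial in $P$ whose coefficients form a probability distribution.

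A *segment with parameter $\kappa$* starts at the current node $i$. The token draws a number of hops from the coefficients of $\mathsf B$ and makes them, so it reaches a node $i_0$ with probability $\mathsf B_{ii_0}$. It then visits $i_0,\dots,i_{n-1}$, where $n=\lceil16K\kappa^{1/4}\rceil$. The segment defines
$$\omega=\frac1{m\mathsf B_{ii_0}},\qquad \nu=\frac{\omega m}n\sum_{s=0}^{n-1}\mathbf e_{i_s},\qquad b=\mathbf1-\mathsf S_\kappa^\top\nu.\tag{4}$$
Here $\nu$ is a weighted occupation density. The entry $b(j)$ measures how far the neighborhood of $j$ was undersampled. Later segments correct this deficit.

**Algorithm 1: reweighted-walk oracle $\operatorname{Diff}_v$.**
*Input:* $v\in(0,1]$ and a finite list of pairs $(x,y)$.

1. Walk until the holder is regular, and call it $o$. Set $r_0=\mathbf1$.
2. For $k=1,\dots,k^*:=\lceil\log_4(12/v)\rceil$, run a segment with parameter $\kappa_k=120/(2^{k-1}v)$. Denote its vectors by $\nu_k,b_k$, and set $r_k=r_{k-1}\odot b_k$.
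3. Put $\Omega=\sum_{k=1}^{k^*}r_{k-1}\odot\nu_k$. For every listed pair, with $a_i=\nabla f_i(x)-\nabla f_i(y)$, return
$$a_o+\frac1m\sum_{i=1}^m\Omega(i)(a_i-a_o).$$

Only visited nodes have nonzero weight, and the weight of a visit is known when the visit occurs. The token therefore accumulates the sums as it walks. Neither the path nor the weights depend on the list.

### 3.2 The continuized process with forecasts

Set
$$M=\lceil L/\delta\rceil,\qquad\eta=\frac1{30\delta},\qquad\Lambda=\left\lceil\log_2\frac{t_{\rm hit}}{\mathcal H}\right\rceil,\qquad\beta_\ell=\frac{2^{-\ell}}{\sum_{k=0}^\Lambda2^{-k}}\quad(0\le\ell\le\Lambda).$$
Then $\sum_\ell\beta_\ell=1$ and $2^{-\ell-1}\le\beta_\ell\le2^{-\ell}$.

A stage has rounds $t=0,\dots,N-1$, and round $t$ has events $(t,1),\dots,(t,M)$. The clock consists of independent $\operatorname{Exp}(1)$ variables $E_{t,j}$. For a flow rate $\theta>0$, put $\alpha_{t,j}=\exp(-\theta E_{t,j}/M)$.

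**Anchors.** A *level-$\ell$ block* is the set of rounds that share one value of $t'=2^\ell\lfloor t/2^\ell\rfloor$. The process keeps an auxiliary sequence $z_t$, extended by $z_s=z_0$ for $s<0$. Define
$$u_t^\ell=2^{-\ell}\sum_{s=t'-2^\ell+1}^{t'}z_s,\qquad u_t=\sum_{\ell=0}^\Lambda\beta_\ell u_t^\ell.\tag{5}$$
The anchor $u_t^\ell$ is constant on its block and is known when the block starts.

**Forecasts.** The process flows toward $u_t$ and takes a gradient step at each event. The level-$\ell$ forecast flows toward $u_t^\ell$ and takes no gradient steps:
$$w^\ell_{t,j}=u_t^\ell+\alpha_{t,j}(w^\ell_{\rm prev}-u_t^\ell).\tag{6}$$
Here $w^\ell_{\rm prev}$ is the forecast for the preceding event, or the state $x_{t'}$ at the first event of the block. The forecast for a whole block can be computed at its start.

**Algorithm 2: one stage of the forecast process.**
*Input:* $x_0,z_0\in\mathbb R^d$, $\theta>0$, and $N\ge1$.

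Draw the clock. For $t=0,\dots,N-1$, do the following.

1. For each $\ell=\Lambda,\dots,0$ such that $2^\ell$ divides $t$, compute the forecast for the new level-$\ell$ block and obtain vectors $D^\ell$ for all its events.
   - If $\ell=\Lambda$, compute $D^\Lambda=\nabla F(w^\Lambda)$ in one tour.
   - If $\ell<\Lambda$, compute $D^\ell=\operatorname{Diff}_{16^{-\ell}}(w^\ell,w^{\ell+1})$ in one call. At $t=0$ the forecasts coincide, so set $D^\ell=0$ without walking.
2. Walk to a regular node $o$. Starting from $x_{t,0}=x_t$, perform there, for $j=1,\dots,M$,
$$\begin{aligned}y_{t,j}&=u_t+\alpha_{t,j}(x_{t,j-1}-u_t),\\ \tilde g_{t,j}&=\nabla f_o(y_{t,j})-\nabla f_o(w^0_{t,j})+\textstyle\sum_{\ell=0}^\Lambda D^\ell_{t,j},\\ x_{t,j}&=y_{t,j}-(\eta/M)\,\tilde g_{t,j}.\end{aligned}$$
3. In one call, compute $D^{\rm c}_{t,j}=\operatorname{Diff}_1(y_{t,j},w^0_{t,j})$ for all $j$. Set
$$g_t=\frac1M\sum_{j=1}^M\Big(D^{\rm c}_{t,j}+\sum_{\ell=0}^\Lambda D^\ell_{t,j}\Big),\qquad z_{t+1}=u_t-\frac\eta{2\theta}g_t,\qquad x_{t+1}=x_{t,M}.$$

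Return a point $\hat y$ chosen uniformly among the $y_{t,j}$.

The biased local gradients $\tilde g_{t,j}$ enter only the short steps. Line 3 removes their bias before the long auxiliary step.

**Storage.** The token holds $\mathcal O(2^\Lambda M)$ vectors, which is $\mathcal O(m^{1/4}L/\delta)$ by Lemma 4.1(iv). It also holds scalar records of the clock and of the current call. Node $i$ needs column $i$ of $\mathsf B$ and of each $\mathsf S_\kappa$ in use. If the nodes know only their own rows of $P$, two preliminary tours suffice to collect $P$ and distribute these columns.

## 4 Main results

Lemma 4.2 gives the moments of the oracle, and Theorem 4.3 converts them into a rate. Corollary 4.4 counts the hops, and Theorem 4.6 shows that this count is optimal.

### 4.1 The reweighted-walk oracle

The first lemma turns hitting times into smoothing estimates. It is proved in Appendix A.

**Lemma 4.1 (Smoothing by the walk).** Let $\rho$ be a density, $s\ge1$, and $\kappa\ge2$.

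(i) $\|\mathsf A_s\rho-\mathbf1\|_\infty\le K\|\rho\|_\infty^{1/4}/s$.

(ii) All entries of $m\mathsf S_\kappa$ are at most $\kappa$, and $\mathsf S_\kappa$ has degree at most $8K\kappa^{-3/4}$.

(iii) All entries of $m\mathsf B$ lie in $[0.9,1.1]$, and $\mathsf B$ has degree at most $17K$.

(iv) $\mathcal H\le t_{\rm hit}\le Km^{1/4}$.

**Lemma 4.2 (Difference oracle).** From any initial node, Algorithm 1 makes at most $C\mathcal Hv^{-1/4}$ hops in expectation. For each listed pair, its output has mean $\nabla F(x)-\nabla F(y)$ and mean squared error at most $v\delta^2\|x-y\|^2$.

*Proof.* Consider first one segment, and write $\bar f=n^{-1}\sum_{s<n}f(i_s)$ for $f\in\mathbb R^m$. By (4) and Lemma 4.1(iii), every function $Z$ of $(i_0,\dots,i_{n-1})$ satisfies
$$\mathbb E[\omega Z]=\mathbb E_\pi Z,\qquad\mathbb E[\omega^2Z^2]\le\tfrac{10}9\mathbb E_\pi Z^2.\tag{7}$$
Hence $\mathbb E\nu=\mathbf1$. Both $b$ and $\xi:=\nu+b-\mathbf1=(I-\mathsf S_\kappa^\top)\nu$ have mean zero.

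*Step 1: the deficit is small at each node.* We have $b(j)=1-\omega\bar\rho$, where $\rho=m\mathsf S_\kappa\mathbf e_j$ is a density bounded by $\kappa$. Expanding the variance into autocovariances and using Lemma 4.1(i) gives
$$\operatorname{Var}_\pi\bar\rho\le\frac2{n^2}\sum_{s=1}^ns\langle\rho,\mathsf A_s\rho-\mathbf1\rangle_\pi\le\frac{2K\kappa^{1/4}}n\le\frac18.$$
By (7), $\mathbb E\,b(j)^2\le\frac{10}9\cdot\frac98-1=\frac14$.

*Step 2: the remainder is small on each test vector.* Put $\sigma=8K\kappa^{-3/4}$, so that $\sigma/n\le1/(2\kappa)\le1/4$. Since $I-P^r=(I-P)\sum_{s<r}P^s$ and $P$ is a contraction in $\|\cdot\|_\pi$, we can write
$$(I-\mathsf S_\kappa)f=(I-P)u,\qquad\|u\|_\pi\le\sigma\|f\|_\pi.$$
For the stationary walk,
$$\sum_{s<n}(u-Pu)(i_s)=u(i_0)-u(i_n)+\sum_{s<n}\big[u(i_{s+1})-(Pu)(i_s)\big].$$
The bracketed terms are martingale differences. Each has second moment
$$\|u\|_\pi^2-\|Pu\|_\pi^2=\langle(I-\mathsf S_\kappa)f,u+Pu\rangle_\pi\le4\sigma\|f\|_\pi^2.$$
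Using (7) again,
$$\mathbb E\langle\xi,f\rangle_\pi^2\le\frac{10}9\Big(\frac{2\sigma}n+2\sqrt{\frac\sigma n}\Big)^2\|f\|_\pi^2\le\frac5\kappa\|f\|_\pi^2.$$

*Step 3: combining the segments.* Every $\kappa_k$ is at least $2$, and Steps 1 and 2 hold conditionally on the earlier segments. From $\nu_k=\xi_k+\mathbf1-b_k$ we get
$$\Omega-\mathbf1=\sum_{k=1}^{k^*}r_{k-1}\odot\xi_k-r_{k^*}.$$
The right side has mean zero, and the summands are martingale differences. Step 1 gives $\mathbb E\|r_k\odot f\|_\pi^2\le4^{-k}\|f\|_\pi^2$. Therefore
$$\mathbb E\langle\Omega-\mathbf1,f\rangle_\pi^2\le\Big(2\sum_{k=1}^{k^*}\frac5{\kappa_k}4^{-(k-1)}+2\cdot4^{-k^*}\Big)\|f\|_\pi^2\le\frac v3\|f\|_\pi^2.$$
Condition on $o$ and apply this bound to each coordinate of $a_i-a_o$. With $a=\nabla F(x)-\nabla F(y)$, regularity of $o$ gives
$$\frac1m\sum_i\|a_i-a_o\|^2=\frac1m\sum_i\|a_i-a\|^2+\|a_o-a\|^2\le3\delta^2\|x-y\|^2.$$
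This proves both moment claims.

*Step 4: cost.* By Lemma 4.1(iii), from any start the walk meets a regular node within $17K$ hops with probability at least $0.45$. Line 1 therefore takes at most $38K$ hops in expectation. Segment $k$ takes at most $33K\kappa_k^{1/4}$ hops. These bounds decrease geometrically in $k$, and their sum is at most $CKv^{-1/4}$. ∎

### 4.2 The forecast process

**Theorem 4.3 (Acceleration with forecast control variates).** Under Assumption 2.1, for all $x_0,z_0$, all $\theta>0$, and all $N\ge1$, Algorithm 2 satisfies
$$\mathbb E\Delta(\hat y)\le\frac{\Delta(x_0)+30(\Lambda+1)\delta\theta^2\|z_0-x^\star\|^2}{\gamma\theta N}.\tag{8}$$
It makes at most $C(t_{\rm hit}+N\mathcal H)\log m$ hops in expectation.

*Proof.* The weights are bounded and the number of events is finite, so all iterates are bounded random variables. For an array indexed by the events, put $\mathcal N(a)=M^{-1}\sum_{t,j}\mathbb E\|a_{t,j}\|^2$. Let $e^\ell$, for $\ell<\Lambda$, and $e^{\rm c}$ be the arrays of errors of $D^\ell$ and $D^{\rm c}$. Define
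$$\bar g_t=\frac1M\sum_j\nabla F(y_{t,j}),\qquad U=\sum_{t,\ell}\beta_\ell\,\mathbb E\|u_t-u_t^\ell\|^2,\qquad V_\ell=\mathcal N(y-w^\ell).$$
The gradient differences telescope, so
$$g_t-\bar g_t=\frac1M\sum_j\Big(e^{\rm c}_{t,j}+\sum_{\ell<\Lambda}e^\ell_{t,j}\Big).\tag{9}$$

*Step 0: conditioning.* The order of the network calls is fixed in advance. Their paths and weights do not depend on the points carried, so the randomness of the walk is independent of the clock.

First condition on all the randomness of the walk. Every quantity attached to event $(t,j)$ then depends only on clock variables up to $E_{t,j}$, even if it was computed earlier. It follows that $E_{t,j}$ is independent of $(x_{t,j-1},u_t)$, and that the clock variables of round $t$ are independent of its anchors.

Now condition instead on the entire clock and on the history before a call. The points of that call are then fixed, and Lemma 4.2 applies. Errors from different calls are therefore orthogonal, and
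$$\mathcal N(e^{\rm c})\le\delta^2V_0,\qquad\mathcal N(e^\ell)\le2\cdot16^{-\ell}\delta^2(V_\ell+V_{\ell+1}).\tag{10}$$
The anchor $u_t^\ell$ is known before the call that produces $e^\ell_{t,j}$, and $u_t$ is known before the call that produces $e^{\rm c}_{t,j}$. Hence
$$\mathbb E\langle e^\ell_{t,j},u_t^\ell-x^\star\rangle=0,\qquad\mathbb E\langle e^{\rm c}_{t,j},u_t-x^\star\rangle=0.\tag{11}$$

*Step 1: flow and jumps.* If $E\sim\operatorname{Exp}(1)$ and $\varphi$ has a bounded continuous derivative, integration by parts gives $\mathbb E\varphi(E)-\varphi(0)=\mathbb E\varphi'(E)$. Apply this to $F$ along the flow, and then use (2):
$$\begin{aligned}\mathbb E[F(y_{t,j})-F(x_{t,j-1})]&=\frac\theta M\mathbb E\langle\nabla F(y_{t,j}),u_t-y_{t,j}\rangle\\&\le\frac\theta M\mathbb E\big[\langle\nabla F(y_{t,j}),u_t-x^\star\rangle-\gamma\Delta(y_{t,j})\big].\end{aligned}$$
Since $\eta/M\le1/(2L)$, smoothness gives, at each event,
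$$F(x)-F(y)\le\frac\eta M\Big[-\frac12\|\nabla F(y)\|^2-\frac14\|\tilde g\|^2+\frac12\|\tilde g-\nabla F(y)\|^2\Big].$$
Sum both inequalities over the events and drop $\Delta(x_N)\ge0$:
$$\begin{aligned}\gamma\theta N\,\mathbb E\Delta(\hat y)+\frac\eta2\mathcal N(\nabla F(y))+\frac\eta4\mathcal N(\tilde g)\le{}&\Delta(x_0)+\theta\sum_t\mathbb E\langle\bar g_t,u_t-x^\star\rangle\\&+\frac\eta2\mathcal N(\tilde g-\nabla F(y)).\end{aligned}\tag{12}$$
The local error $\tilde g-\nabla F(y)$ equals $\sum_{\ell<\Lambda}e^\ell+\nabla(f_o-F)(y)-\nabla(f_o-F)(w^0)$. Because $o$ is regular,
$$\mathcal N(\tilde g-\nabla F(y))\le2\sum_{\ell<\Lambda}\mathcal N(e^\ell)+4\delta^2V_0.\tag{13}$$

*Step 2: the anchors leave a reserve.* Each block average in (5) is used in at most $2^\ell$ rounds. By Jensen's inequality,
$$\sum_{t=0}^{N-1}\|u_t^\ell-x^\star\|^2\le2^\ell\|z_0-x^\star\|^2+\sum_{t=1}^N\|z_t-x^\star\|^2.$$
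Also,
$$\|u_t-x^\star\|^2=\sum_\ell\beta_\ell\big(\|u_t^\ell-x^\star\|^2-\|u_t-u_t^\ell\|^2\big).$$
Together these give
$$\sum_t\mathbb E\big[\|u_t-x^\star\|^2-\|z_{t+1}-x^\star\|^2\big]\le(\Lambda+1)\|z_0-x^\star\|^2-U.$$
Expanding the update of $z_{t+1}$, we obtain
$$\theta\sum_t\mathbb E\langle g_t,u_t-x^\star\rangle\le\frac{\theta^2}\eta\big[(\Lambda+1)\|z_0-x^\star\|^2-U\big]+\frac\eta4\sum_t\mathbb E\|g_t\|^2.\tag{14}$$
By (9) and orthogonality,
$$\sum_t\mathbb E\|g_t\|^2\le2\mathcal N(\nabla F(y))+2\mathcal N(e^{\rm c})+2\sum_{\ell<\Lambda}\mathcal N(e^\ell).\tag{15}$$

*Step 3: reuse of one walk over a block.* By (9), (11), and Young's inequality,
$$\begin{aligned}\theta\sum_t\mathbb E\langle\bar g_t-g_t,u_t-x^\star\rangle&=-\frac\theta M\sum_{\ell<\Lambda}\sum_{t,j}\mathbb E\langle e^\ell_{t,j},u_t-u_t^\ell\rangle\\&\le\frac{\theta^2}{2\eta}U+\frac\eta2\sum_{\ell<\Lambda}2^{\ell+1}\mathcal N(e^\ell).\end{aligned}\tag{16}$$
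Define the reserve $\mathcal R=\frac{\theta^2}{2\eta}U+\frac\eta4\mathcal N(\tilde g)$. Insert (13)–(16) into (12). The terms $\mathcal N(\nabla F(y))$ cancel, which leaves
$$\gamma\theta N\,\mathbb E\Delta(\hat y)+\mathcal R\le\Delta(x_0)+\frac{\theta^2}\eta(\Lambda+1)\|z_0-x^\star\|^2+\mathcal E,\tag{17}$$
where
$$\mathcal E=\frac\eta2\Big[\mathcal N(e^{\rm c})+4\delta^2V_0+\sum_{\ell<\Lambda}(3+2^{\ell+1})\mathcal N(e^\ell)\Big].$$
By (10) and $3+2^{\ell+1}\le5\cdot2^\ell$,
$$\mathcal E\le45\,\eta\delta^2\sum_{\ell=0}^\Lambda8^{-\ell}V_\ell.\tag{18}$$

*Step 4: the reserve pays for the forecast errors.* Within a level-$\ell$ block,
$$y_{t,j}-w^\ell_{t,j}=\alpha_{t,j}(x_{t,j-1}-w^\ell_{\rm prev})+(1-\alpha_{t,j})(u_t-u_t^\ell).$$
The momentum $u_t-x_{t,j-1}$ has dropped out of this identity. The process and the forecast start the block at the same point, and $0\le1-\alpha_{t,j}\le\theta E_{t,j}/M$. So every forecast error in the block has norm at most the sum, over the rounds of the block, of
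$$c_t=\theta\bar E_t\|u_t-u_t^\ell\|+\frac\eta M\sum_j\|\tilde g_{t,j}\|,\qquad\bar E_t=\frac1M\sum_jE_{t,j}.$$
A block has at most $2^\ell$ rounds, so Cauchy–Schwarz gives $V_\ell\le4^\ell\sum_t\mathbb Ec_t^2$. By Step 0 and $\mathbb E\bar E_t^2\le2$,
$$V_\ell\le4^\ell\Big[4\theta^2\sum_t\mathbb E\|u_t-u_t^\ell\|^2+2\eta^2\mathcal N(\tilde g)\Big].$$
Since $2^{-\ell}\le2\beta_\ell$,
$$\sum_\ell8^{-\ell}V_\ell\le8\theta^2U+4\eta^2\mathcal N(\tilde g)=16\eta\mathcal R.$$
Now (18) gives $\mathcal E\le720\eta^2\delta^2\mathcal R\le\mathcal R$, and (17) becomes (8).

*Step 5: cost.* There are at most $1+N2^{-\Lambda}$ tours, and $2^{-\Lambda}t_{\rm hit}\le\mathcal H$. A level $\ell<\Lambda$ makes at most $N2^{-\ell}$ calls, each of expected length at most $C\mathcal H2^\ell$. Lines 2 and 3 take at most $C\mathcal H$ expected hops per round. Finally, $\Lambda\le C\log m$ by Lemma 4.1(iv). ∎

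**Corollary 4.4 (Complexity to a target accuracy).** Let Assumption 2.1 hold.

(a) For $\varepsilon\le LR_0^2/2$, restarting Algorithm 2 gives $\mathbb E\Delta(\hat x)\le\varepsilon$ with an expected hop count of at most
$$C\Big(t_{\rm hit}\log m\,\log\frac{LR_0^2}\varepsilon+\frac{\mathcal H\sqrt\delta R_0}{\gamma\sqrt\varepsilon}\log^{3/2}m\Big).\tag{19}$$

(b) If also $\Delta(x)\ge\frac\mu2\|x-x^\star\|^2$ for all $x$, each reduction of the expected gap by a factor of four costs at most $C\big(t_{\rm hit}\log m+\gamma^{-1}\mathcal H\sqrt{\delta/\mu}\,\log^{3/2}m\big)$ expected hops.

*Proof.* (a) Put $\varepsilon_r=4^{-r}LR_0^2$, so that $\Delta(0)\le\varepsilon_0$. Stage $r$ takes $x_0$ to be the preceding output, or the origin if $r=0$, and uses
$$z_0=0,\qquad\theta_r^2=\frac{\varepsilon_r}{30(\Lambda+1)\delta R_0^2},\qquad N_r=\Big\lceil\frac8{\gamma\theta_r}\Big\rceil.$$
By (8), an expected gap of at most $\varepsilon_r$ becomes at most $2\varepsilon_r/8=\varepsilon_{r+1}$. Run $\lceil\log_4(LR_0^2/\varepsilon)\rceil$ stages. The numbers $1/\theta_r$ grow geometrically and $\mathcal H\le t_{\rm hit}$, so the stage costs sum to (19).

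(b) Use (8) with $z_0=x_0$, $\theta^2=\mu/(60(\Lambda+1)\delta)$, and $N=\lceil8/(\gamma\theta)\rceil$. ∎

Part (b) requires no relation between $\delta$ and $\mu$, and no common landscape for the local functions.

### 4.3 The lower bound

The hard instance is a chain of links with flat regions. Define
$$\Upsilon(s)=\begin{cases}8s_+^2,&s\le1/4,\\1-8(1/2-s)_+^2,&s\ge1/4.\end{cases}$$
For positive integers $N,W$ and $y\in\mathbb R^N$, with $y_0:=0$, put
$$\phi_k(y)=\frac12\Big(y_k-y_{k-1}-\frac1{16N}\Big)_+^2+\frac{\Upsilon(y_k)}{W^2},\qquad\phi=\sum_{k=1}^N\phi_k.$$
Let $\phi_{\rm odd}$ and $\phi_{\rm even}$ be the sums over odd and even $k$. The next lemma is proved in Appendix B.

**Lemma 4.5 (A quasar-convex chain).** The links are nonnegative and $\phi(0)=0$. Moreover:

(i) $\phi$ is $20$-smooth, and $\phi_{\rm odd},\phi_{\rm even}$ are $18$-smooth.

(ii) If $k\ge2$ and $|y_{k-1}-1|,|y_k-1|<1/(32N)$, then $\phi_k=W^{-2}$ in a neighborhood of $y$.

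(iii) If $N\le W/(512\gamma)$, then $\gamma\phi(y)\le\langle\nabla\phi(y),y\rangle$ for all $y$.

**Theorem 4.6 (Minimax hop complexity).** Let $P$ be any irreducible doubly stochastic matrix. Let $\gamma\in(0,1]$, $0<\delta\le L$, and $0<\varepsilon\le\delta R_0^2/(100\sqrt m)$. Then
$$c\,\frac{\mathcal H\sqrt\delta R_0}{\gamma\sqrt\varepsilon}\le\mathsf{Hops}(P,L,\delta,\gamma,R_0,\varepsilon)\le C\,\frac{\mathcal H\sqrt\delta R_0}{\gamma\sqrt\varepsilon}\,\log m\,\log\frac{mL}\delta.$$

*Proof.* Put $Q=\delta R_0^2/\varepsilon\ge100\sqrt m$.

For the upper bound, apply Corollary 4.4(a) with accuracy $\varepsilon/4$ and use Markov's inequality. Lemma 4.1(iv) gives $t_{\rm hit}\le C\mathcal H\sqrt Q$ and $t_{\rm hit}\log Q\le C\mathcal H\sqrt Q\log m$, which absorbs the first term of (19). The iterates are built with bounded weights from $\nabla F$ and from differences of local gradients. Hence a dimension-free number $B$ as in Section 2.3 exists.

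For the lower bound, fix a successful method whose expected hop count is always at most $n_0$.

*Step 1: every node must be reached.* Fix a node $j$. Give every node the function $\frac L2\|x\|^2$, and add $\pm mLR_0x_1$ at node $j$, where $x_1$ is the first coordinate. Both instances are admissible, and no point is $\varepsilon$-optimal for both.

Couple the two runs. They agree until $j$ is visited, and both succeed with probability at least $1/2$. By Markov's inequality, $\mathbb P_i(\tau_{\{j\}}\le4n_0)\ge1/4$ for every $i$. The Markov property now gives
$$t_{\rm hit}\le16n_0.\tag{20}$$

*Step 2: two distant sets.* Let $A$ attain the maximum in (1). For $a>0$, put $A_a=\{i:\mathbb E_i\tau_A\ge a\}$, and define
$$H'=\max_{a>0}a\min\{\pi(A),\pi(A_a)\}^{1/4},\qquad a_0=H'\pi(A)^{-1/4}.$$
For $a>a_0$ the minimum is below $\pi(A)$, so $\pi(A_a)\le(a_0/a)^4$. Therefore
$$h(A)=\int_0^\infty\pi(A_a)\,da\le\tfrac43a_0,$$
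that is, $H'\ge\frac34\mathcal H$. Fix a maximizing $a$, and put $A'=A_a$ and $q=\min\{\pi(A),\pi(A')\}$. The sets $A$ and $A'$ are disjoint, and
$$q\ge1/m,\qquad a\le t_{\rm hit},\qquad aq^{1/4}\ge\tfrac34\mathcal H.\tag{21}$$

*Step 3: counting alternations.* Start a counter at zero. At time $s$, increase it by one if it is even and $i_s\in A$, or if it is odd and $i_s\in A'$. Let $k_s$ be its value after this update.

Whenever the counter reaches a positive even value, the walk is in $A'$. The wait for the next increase then has conditional mean at least $a$. These waiting intervals are disjoint. Those that begin by time $n$ end by the first visit to $A$ at or after time $n$. Hence $a\,\mathbb E\lfloor k_n/2\rfloor\le n+t_{\rm hit}$, and
$$\mathbb Ek_n\le1+2(n+t_{\rm hit})/a.\tag{22}$$

*Step 4: the instance.* Put
$$\lambda=\frac{\delta\sqrt q}{50},\qquad W=\Big\lfloor\sqrt{\frac{\lambda R_0^2}{2\varepsilon}}\Big\rfloor\ge1,\qquad N=\Big\lfloor\frac W{512\gamma}\Big\rfloor,\qquad n=\lfloor8n_0\rfloor.$$
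We claim that $\mathbb Ek_n\ge N/4$. This is trivial for $N=0$, so let $N\ge1$.

Draw a uniformly random orthonormal frame $p_1,\dots,p_N$ in $\mathbb R^d$. Put $y_k(x)=1-\sqrt N\langle p_k,x\rangle/R_0$ and
$$f_i(x)=\frac{\lambda R_0^2}N\Big[\frac{\mathbf1_A(i)}{\pi(A)}\phi_{\rm odd}(y(x))+\frac{\mathbf1_{A'}(i)}{\pi(A')}\phi_{\rm even}(y(x))\Big].$$
Then $F(x)=\lambda R_0^2\phi(y(x))/N$. The point $x^\star=R_0N^{-1/2}\sum_kp_k$ minimizes $F$ and has norm $R_0$. Since $y(x)$ is linear in $x-x^\star$, Lemma 4.5(iii) gives (2). The smoothness constant of $F$ is at most $20\lambda\le L$. We may take
$$\delta_i=20\lambda+18\lambda\Big(\frac{\mathbf1_A(i)}{\pi(A)}+\frac{\mathbf1_{A'}(i)}{\pi(A')}\Big).$$
These numbers do not depend on the frame, and their root mean square is at most $20\lambda+18\lambda\sqrt{2/q}\le\delta$. The instance is admissible.

*Step 5: each alternation reveals at most one direction.* Consider a *censored* run with the same walk and the same random seed. At time $s$ its answers are computed with every link $\phi_k$, $k>k_s$, replaced by the constant $W^{-2}$.

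Given the walk and the seed, a point $x$ requested or returned at time $s$ of this run depends only on the $p_k$ with $k\le k_s$. For $k>k_s$ we therefore have $\mathbb E\langle p_k,x\rangle^2\le B^2/(d-N)$. At most $(n+1)B+1$ points are produced by time $n$. For large enough $d$, Chebyshev's inequality and a union bound show that, with probability at least $7/8$, all of them satisfy
$$|y_k(x)-1|<\frac1{32N}\qquad\text{for }k_s<k\le N.\tag{23}$$

By the definition of the counter, the holder at time $s$ does not own link $k_s+1$. Under (23), all later links equal $W^{-2}$ near $x$, by Lemma 4.5(ii). By induction on the requests, the true and censored runs then coincide up to time $n$.

With probability at least $\frac34-\frac18-\frac18=\frac12$, the true run succeeds, stops by time $n$, and satisfies (23). On this event $\Upsilon(y_k(\hat x))=1$ for all $k>k_n$, so
$$\varepsilon\ge\Delta(\hat x)\ge\frac{\lambda R_0^2}{W^2}\Big(1-\frac{k_n}N\Big)_+\ge2\varepsilon\Big(1-\frac{k_n}N\Big).$$
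Thus $k_n\ge N/2$ on this event, which proves the claim.

*Step 6: conclusion.* The claim and (20)–(22) give
$$a(N+1)\le5a+8n+8t_{\rm hit}\le272n_0.$$
On the other hand, $N+1\ge W/(512\gamma)$ and $W\ge q^{1/4}\sqrt Q/20$. By (21), $a(N+1)\ge c\mathcal H\sqrt Q/\gamma$. ∎

### 4.4 Fixed and changing graphs

Independent sampling is the case $P=J$. There $h(A)=1/\pi(A)-1$, so $\mathcal H=(m-1)m^{-1/4}$. No walk is better by more than a constant factor. Indeed, the mean return time to a node is $m$, so $t_{\rm hit}\ge m-1$, and Lemma 4.1(iv) gives $\mathcal H\ge cm^{3/4}$. Slowly mixing walks can attain this order.

**Proposition 4.7 (Tori).** Consider the simple random walk on the discrete torus with $m$ nodes, equal sides, and fixed dimension $r$. Then $\mathcal H\asymp m^2$ for $r=1$, $\mathcal H\asymp m$ for $r=2$, and $\mathcal H\asymp m^{3/4}$ for $r\ge3$.

*Proof.* Put $u(i)=\mathbb E_i\tau_A$ and $\rho=\mathbf1_A/\pi(A)$, and let $\mathsf G$ be the pseudoinverse of $I-P$. Since $u=0$ on $A$ and $(I-P)u=1$ off $A$,
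$$h(A)=\langle u,(I-P)u\rangle_\pi=\langle\mathbf1-\rho,u\rangle_\pi.$$
As $P$ is symmetric, Cauchy–Schwarz gives $h(A)\le\langle\rho,\mathsf G\rho\rangle_\pi$.

The Fourier coefficients of $\rho$ have modulus at most one, and their squared moduli sum to $\kappa=1/\pi(A)$. So $h(A)$ is at most the sum of the $\lceil\kappa\rceil$ largest eigenvalues of $\mathsf G$. The $k$th of these is $\mathcal O((m/k)^{2/r})$. In the three cases this bounds $h(A)$ by a constant times $m^2$, $m\log(2\kappa)$, and $m^{2/r}\kappa^{1-2/r}$. Multiplying by $\kappa^{-1/4}$ and maximizing over $1\le\kappa\le m$ gives the upper bounds.

For the lower bounds, a slab containing half of the torus has mean hitting time of order $m^{2/r}$, and $\mathcal H\ge cm^{3/4}$ always holds. ∎

**Corollary 4.8 (Changing graphs).** Suppose the walk uses a predetermined but unknown sequence of doubly stochastic matrices. Suppose every product of $B_{\rm blk}$ consecutive matrices is within $1/2$ of $J$ in spectral norm, where $B_{\rm blk}$ is known. In the accuracy range of Theorem 4.6, the minimax hop count over these sequences is
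$$\widetilde\Theta\Big(\frac{B_{\rm blk}\,m^{3/4}\sqrt\delta R_0}{\gamma\sqrt\varepsilon}\Big),$$
where the logarithms may now involve $\varepsilon$ and $\gamma$.

*Proof.* Take the method of Corollary 4.4(a) for $P=J$ and accuracy $\varepsilon/12$. Stop it after $n$ hops, where $n$ is twelve times its bound (19), rounded up. By Markov's inequality it then fails with probability at most $2/12$.

Replace each of its hops by $\lceil\log_2(12n\sqrt m)\rceil$ blocks of $B_{\rm blk}$ real hops. For doubly stochastic $X,Y$ we have $XY-J=(X-J)(Y-J)$. So the conditional law of each endpoint is within $1/(12n)$ of uniform in total variation. The real and ideal runs can be coupled to agree with probability at least $11/12$, and the real run succeeds with probability at least $3/4$.

For the lower bound, the constant sequence $P=(1-1/B_{\rm blk})I+J/B_{\rm blk}$ is admissible and has $\mathcal H=B_{\rm blk}(m-1)m^{-1/4}$. Apply Theorem 4.6. ∎

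## 5 Conclusion

A single walking token attains the accelerated rate on quasar-convex averages of nonconvex functions. Up to logarithms, the optimal hop count is the product of the network factor $\mathcal H$ and the optimization factor $\sqrt\delta R_0/(\gamma\sqrt\varepsilon)$. The smoothness constant $L$ enters it only through a logarithm. The upper bound works because the continuized flow can be forecast, so the control variates move with the momentum.

Several questions remain. We have not matched the bounds for $\varepsilon>\delta R_0^2/(100\sqrt m)$. The method uses exact local gradients and a token with many vectors, and the best trade-off between hops and message size is unknown. On changing graphs our result is optimal over the class of schedules, rather than for each schedule.

## Appendix A. Proof of the smoothing lemma

By irreducibility, $I-P+J$ is invertible. The Green matrix $\mathsf G=(I-P+J)^{-1}-J$ satisfies $(I-P)\mathsf G=I-J$ and $J\mathsf G=0$. The Green matrix of $P^\top$ is $\mathsf G^\top$.

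*Proof of Lemma 4.1.*

*Step 1: upper tails of the Green matrix.* A column $u=m\mathsf G\mathbf e_j$ has mean zero and satisfies $u-Pu=m\mathbf e_j-\mathbf1\ge-\mathbf1$. Hence $u(i_s)-s$ is a supermartingale. Let $a>0$ and suppose that $A=\{u\ge a\}$ is nonempty. Optional stopping gives $u(i)\ge a-\mathbb E_i\tau_A$. Averaging over $i$ yields $h(A)\ge a$, so by (1),
$$\pi(u\ge a)\le(\mathcal H/a)^4.\tag{24}$$

A stationary $P$-path read backward is a stationary $P^\top$-path. So $\mathbb P_\pi(\tau_A>s)$, and hence $\mathcal H$, is the same for both matrices. It follows that (24) also holds for the rows of $m\mathsf G$. For a density $\rho\le\kappa$ this gives
$$(\mathsf G\rho)(i)\le\int_0^\infty\min\{1,\kappa(\mathcal H/a)^4\}\,da\le2\mathcal H\kappa^{1/4}.$$
Put $G_-=-\min_{i,j}m\mathsf G_{ij}\ge0$ and $K_0=2\mathcal H+G_-$. Since $\mathsf G\rho\ge-G_-$ and $\|\rho\|_\infty\ge1$,
$$\max\mathsf G\rho-\min\mathsf G\rho\le K_0\|\rho\|_\infty^{1/4}.\tag{25}$$

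*Step 2: parts (i) and (ii) hold for any $K\ge K_0$ in (3).* Part (i) follows from (25) and the identity
$$\mathsf A_s\rho-\mathbf1=s^{-1}(I-P^s)\mathsf G\rho.$$
By (i), the matrix $\mathsf A_{\lceil3K\kappa^{-3/4}\rceil}$ maps densities bounded by $2\kappa$ to densities bounded by $1+2^{1/4}\kappa/3\le\kappa$. Every density is bounded by $m$. Applying the factors of $\mathsf S_\kappa$ in decreasing order of $k$ therefore gives $\mathsf S_\kappa\rho\le\kappa$ for every density. Taking $\rho=m\mathbf e_j$ gives the entry bound. The degree is at most
$$3K\kappa^{-3/4}\sum_{k\ge0}2^{-3k/4}\le8K\kappa^{-3/4}.$$

*Step 3: $K_0\le250\mathcal H$.* Choose a column $u$ and a node $i$ with $u(i)=-G_-$. Let $\mathsf S$ be the matrix $\mathsf S_{81}$ built with $K=K_0$. Its degree is at most $K_0/3$. From $P^ru\le u+r\mathbf1$ we get
$$(\mathsf Su)(i)\le-G_-+K_0/3.$$
The positive and negative parts of $u$ have equal means, which are at most $2\mathcal H$ by (24). The entries of $m\mathsf S$ are at most $81$, so $(\mathsf Su)(i)\ge-162\mathcal H$. Hence $K_0\le164\mathcal H+K_0/3$, that is, $K_0\le246\mathcal H$.

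*Step 4: parts (iii) and (iv).* Apply (i) with $s=\lceil12K\rceil$ to the density $m\mathsf S_2\mathbf e_j\le2$. This gives $|m\mathsf B_{ij}-1|\le2^{1/4}/12<0.1$. The degree of $\mathsf B$ is at most $12K+8\cdot2^{-3/4}K\le17K$.

For $u=m\mathsf G\mathbf e_j$, the process $u(i_s)-s$ is a martingale until the walk hits $j$. Therefore $\mathbb E_i\tau_{\{j\}}=u(j)-u(i)\le Km^{1/4}$ by (25). The inequality $\mathcal H\le t_{\rm hit}$ is immediate from (1). ∎

## Appendix B. Proof of the quasar-convex chain certificate

*Proof of Lemma 4.5.*

*Step 1: smoothness and flatness.* The function $\Upsilon$ is nondecreasing and $16$-smooth. It vanishes on $(-\infty,0]$ and equals one on $[1/2,\infty)$. The first term of a link is $2$-smooth, and the sum of all these terms is $4$-smooth. Links of equal parity involve disjoint variables. These facts give (i). Under the hypothesis of (ii) we have $y_k-y_{k-1}<1/(16N)$ and $y_k>1/2$, which gives (ii).

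*Step 2: the one-point inequality.* Put $s_k=(y_k-y_{k-1}-1/(16N))_+$ and $\Pi=\langle\nabla\phi(y),y\rangle$. Then
$$\Pi\ge\sum_ks_k^2+W^{-2}\sum_ky_k\Upsilon'(y_k),$$
and every term on the right is nonnegative. If all $y_k\le1/4$, then $y_k\Upsilon'(y_k)=2\Upsilon(y_k)$, so $\Pi\ge2\phi(y)$.

Otherwise let $k$ be the first index with $y_k>1/4$. Let $i<k$ be the last earlier index with $y_i\le1/8$, which exists because $y_0=0$. Put $n=k-i\le N$. Then $\sum_{l=i+1}^ks_l\ge1/16$, so by Cauchy–Schwarz $\sum_ls_l^2\ge1/(256n)$. Each of the $n-1$ intermediate coordinates lies in $(1/8,1/4]$ and has $y_l\Upsilon'(y_l)\ge1/4$. Treating the cases $n\le W$ and $n\ge W+1$ separately,
$$\Pi\ge\frac1{256n}+\frac{n-1}{4W^2}\ge\frac1{256W}.$$
Consequently
$$\phi(y)\le\frac\Pi2+\frac N{W^2}\le\Big(\frac12+\frac{256N}W\Big)\Pi\le\frac\Pi\gamma,$$
which is (iii). ∎
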